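\documentclass[a4paper,UKenglish]{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand\parag[1]{\smallskip\noindent\textbf{#1}}
\newcommand\MTL{\ensuremath{\mathsf{MTL}}\xspace}
\newcommand\MITL{\ensuremath{\mathsf{MITL}}\xspace}
\newcommand\IRS{\ensuremath{\mathsf{IRS}}\xspace}
\newcommand\BPRS{\ensuremath{\mathsf{BPrecRS}}\xspace}
\newcommand\BCRS{\ensuremath{\mathsf{BClockRS}}\xspace}
\newcommand\T{\mathcal T}
\newcommand\Pl{\mathcal P}
\newcommand\U{\mathbin{\mathsf U}}
\newcommand\F{\lozenge}
\newcommand\G{\square}
\newcommand\X{{\bigcirc}}
\newcommand\wF{\overline{\lozenge}}
\newcommand\wG{\overline{\square}}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\N{\mathbb N}
\newcommand\sgn{\operatorname{sgn}}
\newcommand\Int{\mathsf{Int}}
\newcommand\Off{\mathsf{Off}}
\renewcommand\phi{\varphi}
\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}

\title{MITL Controllers Need No Fractions!}
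\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask whether finer constants let a timed controller enforce more
specifications when its number of clocks is finite but not fixed. For Metric
Interval Temporal Logic (\MITL) they do not. If the formula and the plant have
integer constants at most $K$, every winning controller with rational constants
can be replaced by a timed automaton with constants in $\{0,\dots,K\}$. This
holds on finite words and on time-divergent infinite words. On finite words,
even real constants can be eliminated. We also show where the result stops. On
infinite words, some \MITL specification can be implemented with the constant
$\sqrt2$ but not with rational constants. On finite words, for each $q\geq2$,
some \MTL specification can be implemented with precision $1/m$ exactly when $q$
divides $m$, and another one requires an irrational constant.
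\end{abstract}

\section{Introduction}

A real-time controller has two resources for measuring time: its clocks, and the
precision of the constants with which it compares them. Automatic synthesis
starts from a \emph{plant}, which describes what the system can do, and from a
\emph{specification}, which describes what it should do. Suppose that all the
deadlines in both are whole numbers of seconds. It is natural to hope that the
controller never has to measure a third of a second. Yet such a measurement
provides a form of memory. A controller that always reacts after exactly a third
of a second keeps any number of past reactions aligned with their causes,
without storing any of them.

For specifications given by \emph{deterministic} timed automata the hope is
justified: D'Souza and Madhusudan~\cite{DM02} show that the resources of the
plant and the specification suffice. This does not cover the logics \MTL and
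\MITL~\cite{AFH96}, which cannot be determinised. Their synthesis problems are
undecidable~\cite{BBC06,DGRR09,BEG16}, and the algorithms
of~\cite{DM02,BBC06,BEG16} ask the user to fix both resources. Brihaye
\textit{et al.}~\cite{BEG16} separate the two. They consider the problem \IRS,
where neither is fixed, and its restrictions \BPRS and \BCRS, where only the
precision or only the clocks are fixed. They prove all three undecidable for
\MITL. On the way, they observe that the particular strategy of their reduction
can be implemented either with $N$ clocks and integer constants, or with one
clock and precision $1/N$. Later work, on a related game with timed automata
specifications, shows decidability for a fixed number of clocks and unbounded
integer constants~\cite{CLP20}, and undecidability for one-clock specifications
when the clocks of the controller are not bounded~\cite{LLPP26}.

These results do not say whether precision is ever \emph{needed}. To our
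knowledge, the following questions have not been considered.
($i$)~Can precision always be traded for clocks when the specification is in
\MITL? ($ii$)~Would irrational constants give the controller more power?
($iii$)~Do the answers change for \MTL, which allows punctual constraints?

We answer all three, for formulas and plants with integer constants and for
controllers with finitely many clocks and constants (see
Table~\ref{tab}). The answer to~($i$) is yes, on finite words and on
time-divergent infinite words (Theorem~\ref{thm:main}). The new controller
needs no constant larger than a bound $K\geq1$ on those of the instance. So \IRS
and \BPRS have the same positive instances when the latter is given these
constants. The number of clocks that we use is linear in the inverse of the
smallest positive constant of the original controller, and this dependence is
optimal. The answer to~($ii$) for \MITL is no on finite words
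(Theorem~\ref{thm:main}) and yes on infinite words (Theorem~\ref{thm:omega}). As
for~($iii$), both eliminations fail for \MTL already on finite words. A
specification can force the denominator of the precision to be a multiple of any
given number, or force a constant to be irrational (Theorem~\ref{thm:mtl}).
Punctuality is thus not needed for undecidability~\cite{BEG16}, but it is needed
for fractions to matter.

\begin{table}[t]
\caption{Can the constants of a winning controller always be replaced by simpler
ones, at the price of more clocks?}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
& rational by integer & real by rational\\
\hline
\MITL, finite words & yes & yes\\
\MITL, infinite words & yes & no\\
\MTL, finite words & no & no\\
\hline
\end{tabular}
\end{table}

The difficulty in~($i$) is that the number of events per time unit is unbounded,
and a controller cannot identify the events on which the formula will depend.
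Our main lemma shows that it can \emph{locate} them. However finely it divides a
time unit, it can name, after a bounded delay, a bounded number of parts that
contain all these events.

\section{Controllers and their constants}

A \emph{timed word} $w$ is a finite or infinite sequence of letters with
timestamps $0\leq w_1\leq w_2\leq\cdots$. Infinite words are time-divergent. We
put $w_0=0$ and write $w_{\leq i}$ for the prefix of length $i$. A word $u$ is a
\emph{retiming} of $w$ if it has the same letters, and
$u_i=u_{i+1}\Leftrightarrow w_i=w_{i+1}$ for all $i\geq0$. The \emph{phase} of an
instant is its class modulo $1$, and $\equiv$ denotes equality of phases.

\parag{Timed logics.} Formulas of \MTL are built from letters and $\top$ with
Boolean connectives and $\U_I$, where $I$ is a non-empty interval with endpoints
in $\N\cup\{\infty\}$. In \MITL, $I$ is not a singleton. The formula
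$\psi_1\U_I\psi_2$ holds at position $i$ of $w$ if it has a \emph{witness}: a
position $j>i$ satisfying $\psi_2$, with $w_j-w_i\in I$, such that $\psi_1$ holds
strictly between $i$ and $j$. We write $w\models\phi$ if $\phi$ holds at
position~$1$. As usual, $\X_I\psi=\neg\top\U_I\psi$, $\F_I\psi=\top\U_I\psi$,
$\G_I\psi=\neg\F_I\neg\psi$, $\wF\psi=\psi\vee\F\psi$ and
$\wG\psi=\psi\wedge\G\psi$. An omitted interval is $[0,\infty)$, and $|\phi|$ is
the number of subformulas of $\phi$.

\parag{Plants and controllers.} A \emph{controller} has finitely many clocks, a
possibly infinite set of locations with an initial one, and transitions labelled
by a letter, a guard and a set of clocks to reset. Guards are conjunctions of
comparisons $x\bowtie c$, where $c$ ranges over a finite set of non-negative
reals, the \emph{constants} of the controller. Distinct transitions with the same
source and letter have disjoint guards. The controller is \emph{finite} if it has
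finitely many locations, and it has \emph{precision $1/m$} if its constants are
multiples of $1/m$.

A \emph{plant} is a finite automaton of the same kind with integer constants and
accepting locations, which are read as a B\"uchi condition on infinite words.
From each of its configurations, some letter can be read after some delay.
(Rational constants in a plant are removed by changing the time unit.)

\parag{The game.} We use the semantics of~\cite{BEG16}. The letters are divided
into controllable and environment letters. Fix a plant $\Pl$ and a controller
$\T$. A \emph{move} after a finite word $w$ is a pair $(a,t)$, where $t$ is a
timestamp, such that $\Pl$ can read $w\,(a,t)$. Let $E(w)$ be the set of
controllable moves for which $\T$ can also read $w\,(a,t)$. We say that $\T$
\emph{resigns} at $w$ if it cannot read $w$, or if $E(w)=\emptyset$ and there is
no environment move. A move $(a,t)$ is \emph{allowed} after $w$ if
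\begin{itemize}
\item it belongs to $E(w)$; or
\item it is an environment move, and $E(w)$ is empty or contains a move with
timestamp at least $t$; or
\item $\T$ resigns at $w$ or at a prefix of $w$.
\end{itemize}
A word is \emph{consistent} if all its moves are allowed. The controller
\emph{wins} $\phi$ on finite (infinite) words if every non-empty finite (every
infinite) consistent word accepted by $\Pl$ satisfies $\phi$. The problem \IRS
asks for a winning controller with rational constants. The problem \BPRS asks for
one with constants in a given set $\{0,\frac1m,\dots,\frac Km\}$.

We \emph{stop} the run of $\T$ at the first prefix where it resigns, and do not
reset its clocks afterwards. A position $p$ is \emph{current at} $i\geq p$ if
some clock of $\T$ or $\Pl$ is reset at $p$ and not at $p+1,\dots,i$. All clocks
count as reset at position $0$. The \emph{reset times} of a finite word are the
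timestamps of the positions current at its end. The timestamps in $E(w)$ form a
finite union of intervals. Each finite endpoint of these intervals is the last
timestamp of $w$, or an instant at which a clock of $\T$ or $\Pl$ equals a
constant of its automaton. We also use the standard invariance of timed automata
under distortions of time (see, e.g.,~\cite{BL12}).

\begin{lemma}\label{lem:inv}
Let $\T$ have precision $1/m$, and let $h$ be an increasing bijection of $\R$
with $h(t+\frac1m)=h(t)+\frac1m$. If $ww'$ is consistent and $h$ fixes the reset
times and the last timestamp of $w$, then $w\,h(w')$ is consistent, and $\T$ and
$\Pl$ take the same transitions on both words.
\end{lemma}
\begin{proof}
The map $h$ preserves every comparison $t-t'\bowtie c$ with $c\in\frac1m\Z$. By
induction, it maps the moves and the set $E$ after each prefix extending $w$ onto
those after the image of that prefix.\qed
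\end{proof}

\begin{example}\label{ex}
Let $\Pl_n$ read $n$ letters $b$ and then $n$ letters $b'$, all controllable and
each after a positive delay, and then loop on an environment letter. It has one
clock, its only constant is $0$, and all its locations are accepting. Let
$\lambda=b'\wedge\neg\X\top$ and, in the style of~\cite{BEG16},
\[
\phi=\F\lambda\Rightarrow\wF(b\wedge\F_{\leq1}\lambda\wedge\F_{\geq1}\lambda).
\]
On finite words every prefix is checked, so the $i$-th $b'$ must come exactly one
time unit after the $i$-th $b$. A controller with one clock wins by playing every
$1/n$ time units.

Now take a winning controller with integer constants. The $b$'s all precede the
first $b'$, so they have $n$ distinct phases. Before each $b'$, the set $E$ has a
single timestamp, whose phase is therefore that of the last reset of some clock
of the controller. By induction, some clock already held this phase just after
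the last $b$. So the controller has at least $n$ clocks.
\end{example}

\section{Integer constants suffice for \MITL}\label{sec:main}

Fix an \MITL formula $\phi$, a plant $\Pl$, an integer $K\geq1$ that bounds their
constants, and a controller $\T$. Let $k\geq1$ bound the total number of clocks of
$\T$ and $\Pl$. Let $C$ consist of their constants together with $0$ and $1$, and
let $\delta$ be the least positive element of $C$. For positions $i<j$ and
$c\in\{0,\dots,K\}$ we write
\[
w[i,j,c]=\sgn(w_j-w_i-c).
\]

The proof involves three retimings of one word. While the \emph{real} word $w$ is
played, our new controller invents a \emph{virtual} word $v$ and asks $\T$ what
to do on $v$. Having finitely many clocks, it can preserve only some of the signs
$w[i,j,c]$, so $v$ and $w$ may disagree on $\phi$. We choose the preserved signs
so that there is a third word $u$ that looks like $v$ to $\T$ and like $w$ to
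$\phi$.

\parag{What the controller sees.} Let $g=\lceil2/\delta\rceil$ and
$\gamma=1/g$. Let $v$ be a consistent word, finite or infinite. A position $p$ is
\emph{lasting} if it is current at every position $i\geq p$ with
$v_i<v_p+\gamma$, or if it is current where $\T$ is stopped. The \emph{critical
instants} of $v$ are the elements of $\gamma\N$ and the instants $v_p+c$ with $p$
lasting and $c\in C$. Lasting positions of the first kind that are due to the
same clock are at least $\gamma$ apart. Hence each interval $[n,n+1)$ contains at
most
\[
\kappa=g+k|C|(g+1)
\]
critical instants. The \emph{cells} of a locally finite set of instants are its
singletons and the open intervals between its consecutive elements.

We call $v$ \emph{eager} if, whenever the environment plays at position $i+1$ and
$\T$ has not yet resigned, $E(v_{\leq i})$ contains either a move at time
$v_{i+1}$ or no move at a time $\leq v_{i+1}$.

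\begin{lemma}\label{lem:ctrl}
Let $v$ be eager, and let $u$ be a retiming of a finite prefix $v_{\leq N}$ such
that $u_i$ and $v_i$ lie in the same cell of the critical instants of $v$ for all
$i\leq N$. Then $u$ is consistent, and $\Pl$ takes the same transitions on $u$
and $v_{\leq N}$.
\end{lemma}
\begin{proof}
Take an increasing bijection $h$ of $[0,\infty)$ that fixes the critical instants
and maps each $u_i$ to $v_i$. We show by induction that $\Pl$, and $\T$ until it
is stopped on $v$, take the same transitions on both words. Let $p$ be current at
$i<N$, let $c\in C$ and let $t\in[u_i,u_{i+1}]$. We claim that
\[
\sgn(t-u_p-c)=\sgn(h(t)-v_p-c).
\]
This is clear for $c=0$. If $p$ is lasting, then $h$ fixes $v_p$ and $v_p+c$, and
the claim even holds for all $t\geq u_i$. Otherwise $p$ stops being current
before time $v_p+\gamma$, so $v_{i+1}<v_p+\gamma$. As $h$ fixes $\gamma\N$, we get
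$u_{i+1}<u_p+2\gamma\leq u_p+\delta$, and both signs are negative for $c>0$. Thus
the same transitions are enabled at $t$ and $h(t)$, which continues the
induction.

If $\T$ is stopped at $v_{\leq j}$ with $j<N$, it also resigns at $u_{\leq j}$.
Indeed, either it can read neither word, or we use that all positions current at
$j$ are lasting, so that $h$ matches the moves and the sets $E$ after the two
prefixes. All later moves of $u$ are then allowed. Before that point, a
controllable move of $u$ belongs to $E$ because the corresponding move of $v$
does. For an environment move at position $i+1$, eagerness and the claim show
that $E(u_{\leq i})$ has a move at time $u_{i+1}$ or none up to that time. In both
cases the move is allowed.\qed
\end{proof}

\parag{What the formula sees.} The \emph{blocks} of $v$ are the finite sets
$B_n=\{i\geq1\mid v_i\in[n,n+1)\}$. We use the same blocks for all retimings of
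$v$. A retiming is \emph{narrow} if the timestamps within each block differ by
less than $1$.

Let $w$ be a retiming of $v$, let $\theta=\psi_1\U_I\psi_2$ be a subformula of
$\phi$, and let $G$ be a finite interval of positions. Let $W_\theta(G)$ be the
set of $j\in G$ such that, in $w$, $\psi_2$ holds at $j$ and $\psi_1$ holds at all
earlier positions of $G$. The \emph{$\theta$-anchors} of $w$ are the least and the
greatest elements of the non-empty sets $W_\theta(B_n)$. An \emph{anchor} is a
$\theta$-anchor for some $\theta$. The next lemma is a form of the classical
observation that \MITL needs only the first and last witnesses in each time
unit~\cite{AFH96,PS13}. It is the only place where we use that $I$ is not a
singleton.

\begin{lemma}\label{lem:anchor}
Let $w$ be a narrow retiming of $v$.
\begin{enumerate}
\item If $\theta$ has a witness for $i$ in a block later than that of $i$, then a
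$\theta$-anchor of that block is a witness for $i$.
\item Let $u$ be a narrow retiming of $v$ with $u[i,j,c]=w[i,j,c]$ for all anchors
$j$ of $w$, all $i<j$ and all $c\leq K$. Then $u\models\phi$ if and only if
$w\models\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $B$ be the block of the witness. The witness belongs to $W_\theta(B)$, and
any element of $W_\theta(B)$ with timestamp in $w_i+I$ is a witness too. The two
anchors surround the witness and are less than $1$ apart. Since $I$ has length at
least $1$, one of them has its timestamp in $w_i+I$.

2. We show by induction that each subformula holds at the same positions of $u$
and $w$. If this is true for $\psi_1$ and $\psi_2$, the two words have the same
$\theta$-anchors. By item~1, it suffices to compare witnesses that are anchors or
lie in the block of $i$. For anchors we use the hypothesis. Within a block delays
are less than $1$, so their membership in $I$ depends only on whether they are
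zero.\qed
\end{proof}

\parag{Locating the anchors.} From now on, `between' includes both ends and does
not presuppose their order. A retiming $w$ of $v$ \emph{respects} an instant $\pi$
if $w[i,j,c]=v[i,j,c]$ whenever $\pi$ lies between $v_i$ and $v_j-c$. If $w$
respects all $n\in\N$, then it is narrow, and positions more than $K$ blocks apart
are more than $K$ time units apart in $w$.

Let $\theta_1,\dots,\theta_r$ be the until-subformulas of $\phi$, each listed
after its own subformulas. We may assume $r\geq1$. Put
\[
D=rK+1,\qquad H=(1+2^{|\phi|+1}D)^r.
\]
The point of the next lemma is that $H$ does not depend on the size of $A$.

\begin{lemma}\label{lem:hot}
Let $A\subseteq[n,n+1)$ be finite with $n\in A$, and divide $[n,n+1)$ into the
cells of $A\cup\{n+1\}$. There is a set $S$ of at most $H$ of these cells,
depending only on $A$ and on the part of $v$ in $[n,n+D)$, with the following
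property. If a retiming $w$ of $v$ respects all instants in $\N$ and in
$A+\{0,\dots,D-1\}$, then for each $c\leq K$ and each anchor $j\in B_{n+c}$ of
$w$, the cell of $v_j-c$ belongs to $S$.
\end{lemma}
\begin{proof}
The \emph{colour} of $i\in B_{n+l}$ is the cell of $v_i-l$. We build sets of cells
$\emptyset=S_0\subseteq\dots\subseteq S_r=S$ such that, for every $w$ as in the
statement, the anchors of $\theta_1,\dots,\theta_s$ in the blocks $B_{n+l}$ with
$0\leq l\leq(r-s+1)K$ have their colours in $S_s$.

Suppose that $S_{s-1}$ is built. For $0\leq l\leq(r-s+1)K$ and a connected
component $J$ of $[n,n+1)\setminus\bigcup S_{s-1}$, call
$G=\{i\geq1\mid v_i\in J+l\}$ a \emph{stretch} if it is non-empty. There are at
most $D(|S_{s-1}|+1)$ stretches. Fix one, and let $z=\max G$. We claim that for
$\theta=\psi_1\U_I\psi_2$ among $\theta_1,\dots,\theta_{s-1}$ and $i\in G$ with
$i<z$, in $w$,
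\begin{equation}\label{eq:rec}
\begin{split}
\theta\text{ holds at }i\iff{}&\theta\text{ has a witness for $i$ in }G,\text{ or}\\
&\psi_1\text{ holds at }i+1,\dots,z\text{ and }\theta\text{ holds at }z.
\end{split}
\end{equation}
By Lemma~\ref{lem:anchor}(1), it is enough to show
$w_j-w_i\in I\Leftrightarrow w_j-w_z\in I$ for each $j>z$ that lies in $B_{n+l}$
or is a $\theta$-anchor. If $j\in B_{n+l}$, then $v_j>v_z$, and both delays are in
$(0,1)$. If $j$ lies more than $K$ blocks later, both delays exceed $K$. In the
remaining case, $j$ is an anchor whose colour is in $S_{s-1}$. Then, for each
$c\leq K$, the instant $v_j-c$ is outside the interval $J+l$. So one endpoint of
$J+l$ lies between $v_j-c$ and each of $v_i,v_z$. As $w$ respects this endpoint,
\[
w[i,j,c]=v[i,j,c]=v[z,j,c]=w[z,j,c].
\]
This proves~\eqref{eq:rec}.

Whether a delay within $G$ belongs to $I$ depends only on whether it is zero,
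which can be read from $v$. By~\eqref{eq:rec} and induction on subformulas, the
truth values at $z$ of the proper subformulas of $\theta_s$ determine their truth
values on all of $G$, by a rule that does not involve $w$. We thus obtain at most
$2^{|\phi|}$ candidates for $W_{\theta_s}(G)$. Let $S_s$ consist of $S_{s-1}$ and
the colours of the least and greatest elements of all candidates, over all
stretches.

Consider a $\theta_s$-anchor in one of the blocks concerned, say $B$, whose colour
is not in $S_{s-1}$. It lies in a stretch $G$. As $W_{\theta_s}(B)\cap G$ is
non-empty, it equals $W_{\theta_s}(G)$. So the anchor is the least or greatest
element of $W_{\theta_s}(G)$, and its colour is in $S_s$. Finally,
$|S_s|+1\leq(|S_{s-1}|+1)(1+2^{|\phi|+1}D)$.\qed
\end{proof}

\parag{The third word.} For a consistent word $v$, we define finite sets
$A_n\subseteq[n,n+1)$ of \emph{pins} and sets of \emph{hot} cells, by induction on
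$n$.
\begin{itemize}
\item $A_n$ consists of the instants of $[n,n+1)$ that are critical or have the
form $\pi+c$, where $1\leq c\leq K$ and $\pi$ is an endpoint of a hot cell
contained in $[0,n)$.
\item The hot cells in $[n,n+1)$ are those given by Lemma~\ref{lem:hot} for $A_n$.
\end{itemize}
All natural numbers are pins, and $|A_n|\leq\kappa+2HK$. If $\pi$ is an endpoint
of a hot cell, then $\pi,\pi+1,\dots,\pi+K$ are pins. An instant is
\emph{watched} if it has the form $\pi+l$ for a pin $\pi$ and an integer
$0\leq l<D$. A retiming of $v$ is \emph{faithful} if it respects all watched
instants.

\begin{lemma}\label{lem:third}
Let $w$ be a faithful retiming of $v$. Every finite prefix $v_{\leq N}$ has a
retiming $u$ such that each $u_i$ lies in the same cell of the pins as $v_i$, and
$u[i,j,c]=w[i,j,c]$ for all anchors $j\leq N$ of $w$, all $i<j$ and all $c\leq K$.
\end{lemma}
\begin{proof}
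Whenever $u_i,u_j$ are chosen in the cells of $v_i,v_j$, we have:
\begin{equation}\label{eq:sep}
\begin{split}
&\text{if $\pi$ and $\pi+c$ are pins and $\pi$ lies between $v_i$ and $v_j-c$,}\\
&\text{then }u[i,j,c]=v[i,j,c]=w[i,j,c].
\end{split}
\end{equation}
Indeed, the signs of $v_j-c-\pi$ and $\pi-v_i$ are not opposite, and they are
unchanged when $v$ is replaced by $u$. Moreover, $w$ respects $\pi$.

Call $i$ hot if $v_i$ lies in a hot cell. For the other positions, put $u_i=v_i$.
We treat the hot positions $i\leq N$ from right to left, ensuring that
$u[i,j,c]=w[i,j,c]$ for all hot $i<j\leq N$ and all $c\leq K$.

Let $i$ be the next hot position and $Q$ the cell of $v_i$. Consider the pairs
$(j,c)$ with $j$ hot and $i<j\leq N$. If an endpoint of $Q$ lies between $v_i$ and
$v_j-c$, then by~\eqref{eq:sep} any $u_i\in Q$ is correct for this pair. For the
remaining pairs, $Q$ is open and contains $v_j-c$. It then contains $u_j-c$ too,
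because the endpoints of $Q+c$ are pins. Two distinct remaining pairs can be
written $(j,c)$ and $(j',c')$ with $j<j'$ and $0\leq c'-c\leq K$, and we already
know that $u[j,j',c'-c]=w[j,j',c'-c]$. Hence $w_j-c\mapsto u_j-c$ is a
well-defined strictly increasing map from a finite set into the open interval
$Q$. We extend it to the point $w_i$, and take the image as $u_i$.

The result is a retiming: we use $c=0$ within a hot cell, and the order of the
cells between different cells. Now let $j\leq N$ be an anchor, $i<j$ and
$c\leq K$. If $v_j-c<0$ or $i=0$, apply~\eqref{eq:sep} with $\pi=0$. Otherwise, by
Lemma~\ref{lem:hot}, $j$ is hot and $v_j-c$ lies in a hot cell $Q$. If
$v_i\in Q$, then $i$ is hot and we are done. If not, apply~\eqref{eq:sep} to an
endpoint of $Q$.\qed
\end{proof}

\parag{Finitely many clocks.} A timestamp of $v$ (including $v_0$) is
\emph{marked} if, for some watched $\pi$, it is the greatest timestamp $\leq\pi$
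or the least timestamp $\geq\pi$. A retiming $w$ is faithful as soon as
\begin{equation}\label{eq:mark}
w[i,j,c]=v[i,j,c]\quad\text{whenever $v_i$ is marked, $j>i$ and $c\leq K$.}
\end{equation}
To see this, let $\pi$ be watched and $c\geq1$; the case $c=0$ is trivial. If
$v_i\leq\pi\leq v_j-c$, let $v_p$ be the greatest timestamp $\leq\pi$. Then
$v_j-v_p-c$ and $v_p-v_i$ are non-negative and keep their signs in $w$, and so
does their sum. If $v_j-c\leq\pi\leq v_i$, use the least timestamp $\geq\pi$ in
the same way.

Marks depend on the future, so the controller has to keep all possible ones. For
a finite consistent $v$ with last timestamp $t$, let $M(v)$ consist of $t$ and of
the timestamps of $v$ in $[t-K,t]$ that are marked in some consistent extension
of $v$. Extensions may be finite or infinite, and include $v$ itself. By
definition, $M(v\,(a,t'))\subseteq M(v)\cup\{t'\}$.

\begin{lemma}\label{lem:mem}
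$|M(v)|\leq L$, where $L=2+2K\big(D\kappa+K(\kappa+2HK)\big)$.
\end{lemma}
\begin{proof}
Set aside the least and the greatest timestamp of $v$ in $[t-K,t]$. Any other
element of $M(v)$ is marked because of an instant in $(t-K,t)$ that is watched in
some extension. Each such instant accounts for at most two timestamps, and each
phase accounts for at most $K$ such instants. So we only have to count their
phases.

Let $n=\lfloor t\rfloor$ and let $v'$ extend $v$. An instant of $(t-K,t)$ watched
in $v'$ has the phase of a pin of $v'$ smaller than $t$, lying in some $A_{n'}$
with $n'>n-D-K$. A non-critical pin has the phase of a pin in one of the $K$
preceding time units. Going back in this way, we reach either a critical instant
of $v'$ in $[n-D+1,t)$, or a pin in some $A_{n'}$ with $n-D-K<n'\leq n-D$.

A position of $v$ that is lasting in $v'$ is lasting in $v$. (If it is current
where $\T$ is stopped, and this happens after the end of $v$, then it remains
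current throughout $v$.) So the first case yields only critical instants of $v$,
hence at most $D\kappa$ phases over all $v'$.

Conversely, a position with timestamp less than $n-1$ that is lasting in $v$ is
lasting in $v'$. Thus $v$ and $v'$ have the same critical instants before $n-1$,
and they have the same events before $n$. As $D\geq2$, it follows by induction
that they have the same pins and hot cells in $[n',n'+1)$ for all $n'\leq n-D$.
The second case therefore yields at most $K(\kappa+2HK)$ phases over all
$v'$.\qed
\end{proof}

\parag{The integer controller.} We now define a controller $\T'$. It has $L$
clocks, together with copies of the clocks of $\Pl$, which it resets as $\Pl$
does. A \emph{box} is a guard that places each clock in one of
$\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$. We use region equivalence with maximal
constant $K$~\cite{AD94}. It is preserved by resets. When time elapses, equivalent
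valuations go through the same sequence of boxes, and they are again equivalent
whenever they are in the same box.

The locations of $\T'$ are finite eager words $v$, starting from the empty word.
In location $v$, each element of $M(v)$ is \emph{held} by a designated clock,
which was last reset at a position with that timestamp. When moving to
$v\,(a,t)$, the controller resets one of the $L$ clocks that is not designated for
an element of $M(v\,(a,t))\setminus\{t\}$, and designates it for $t$. This is
possible by Lemma~\ref{lem:mem}. The \emph{virtual valuation} is the one obtained
by performing all resets at the timestamps of $v$.

In location $v$, we choose a \emph{plan} $(b,t^*)$ as follows.
\begin{itemize}
\item If $\T$ has not resigned and $E(v)\neq\emptyset$, take $(b,t^*)\in E(v)$ with
$t^*$ in the first connected component of the timestamps of $E(v)$.
\item If $\T$ has resigned and there is no environment move, take any controllable
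move.
\item Otherwise there is no plan, and $t^*=\infty$. In this case an environment
move exists.
\end{itemize}
The word $v\,(b,t^*)$ is eager, and so is $v\,(a,t)$ for every environment move
with $t\leq t^*$. If there is a plan, $\T'$ has a $b$-transition to $v\,(b,t^*)$,
guarded by the box of the virtual valuation at time $t^*$. Next, consider an
environment letter $a$ and a box $\beta$. If there is a move $(a,t)$ with
$t\leq t^*$ at which the virtual valuation is in $\beta$, we choose one, and add an
$a$-transition to $v\,(a,t)$ guarded by $\beta$.

\begin{lemma}\label{lem:sim}
Every word $w$ consistent with $\T'$ is a faithful retiming of an eager word $v$ on
which $\Pl$ takes the same transitions.
\end{lemma}
\begin{proof}
We show by induction that $\T'$ reads $w_{\leq i}$ and reaches a location
$v_{\leq i}$, that the real and virtual valuations are equivalent, and that $\Pl$
takes the same transitions on both prefixes. If this holds at $i$, the plant
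offers the same letters in the same boxes after both prefixes. If there is a plan,
its transition can be taken, and an allowed environment move occurs in its box or
in an earlier one. If there is no plan, an environment move exists. In both cases
$\T'$ does not resign and can read every allowed move, which continues the
induction.

The last timestamp is always held, so $w$ and $v$ have the same zero delays. If
$v_i\in M(v_{\leq j-1})$ with $i<j$, the box used at position $j$ gives
$w[i,j,c]=v[i,j,c]$ for all $c\leq K$.

If $w$ is infinite, then $v$ is divergent. Otherwise its timestamps would
eventually stay in some $[n,n+1)$. The first timestamp $v_i\geq n$ would be marked
in all long prefixes, hence held forever, and we would get $w_j<w_i+1$ for all
$j$.

It remains to check~\eqref{eq:mark}, by induction on $j$. Let $v_i$ be marked in
$v$. If $v_{j-1}\leq v_i+K$, then $v_i\in M(v_{\leq j-1})$ and we are done.
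Otherwise $w_{j-1}>w_i+K$ by induction, and all the signs are positive.\qed
\end{proof}

\begin{proposition}\label{prop:win}
If $\T$ wins $\phi$ on finite words, so does $\T'$. If $\T$ has rational constants
and wins $\phi$ on infinite words, so does $\T'$.
\end{proposition}
\begin{proof}
Let $w$ be non-empty, consistent with $\T'$ and accepted by $\Pl$, and let $v$ be
given by Lemma~\ref{lem:sim}. If $w$ is finite, apply Lemma~\ref{lem:third} to the
whole of $v$. Critical instants are pins, so by Lemma~\ref{lem:ctrl} the resulting
word $u$ is consistent with $\T$ and accepted by $\Pl$. Hence $u\models\phi$. Both
$u$ and $w$ are narrow, and Lemma~\ref{lem:anchor}(2) gives $w\models\phi$.

Suppose now that $w$ is infinite and that $\T$ has precision $1/m$. For each $N$,
Lemma~\ref{lem:third} gives a word $u^N$ to which Lemma~\ref{lem:ctrl} applies.
The \emph{type} of a finite word $u$ consists of the integers
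$\lfloor mu_i\rfloor$ and of the preorder on positions $i\geq0$ given by the
fractional parts of the numbers $mu_i$. Since
$\lfloor u^N_i\rfloor=\lfloor v_i\rfloor$, the prefixes of the words $u^N$ have
finitely many types of each length. K\"onig's lemma gives a coherent sequence of
these types, one of each length. It defines a total preorder on $\N$ in which $0$
is least. Every countable linear order with a least element embeds into $[0,1)$
with that element sent to $0$. So there is an infinite word $u$, with the letters
of $v$, whose prefixes have these types.

As $\lfloor u_i\rfloor=\lfloor v_i\rfloor$, the word $u$ is divergent and narrow.
Finite words with the same letters and type are related by a map $h$ as in
Lemma~\ref{lem:inv} with $h(0)=0$. Hence $u$ is a retiming of $v$ that is
consistent with $\T$, the plant takes the same transitions on it as on $w$, and
$u[i,j,c]=w[i,j,c]$ for all anchors $j$. We conclude as before.\qed
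\end{proof}

The controller $\T'$ has infinitely many locations. Since its clocks and constants
are fixed, a standard argument makes it finite (Appendix~\ref{app}). Hence:

\begin{theorem}\label{thm:main}
Let $\phi$ be an \MITL formula and $\Pl$ a plant, with integer constants at most
$K$, where $K\geq1$. Suppose that a controller $\T$ with real constants wins $\phi$
on finite words, or that a controller $\T$ with rational constants wins $\phi$ on
infinite words. Then, in the same semantics, $\phi$ is won by a finite controller
with constants in $\{0,\dots,K\}$ and at most $L+k=O(k|C|/\delta)$ clocks. The
hidden factor depends only on $\phi$ and $K$.
\end{theorem}

In Example~\ref{ex}, the formula is fixed, $k=2$, $|C|\leq3$ and $\delta=1/n$. So
the linear dependence on $1/\delta$ cannot be improved.

\begin{corollary}
On finite and on infinite words, an \MITL instance with integer constants at most
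$K$, where $K\geq1$, is positive for \IRS if and only if it is positive for \BPRS
with the constants $\{0,\dots,K\}$.
\end{corollary}

As \MITL is closed under negation, this applies whether the formula describes the
desired or the undesired behaviours.

\section{When precision matters}

We now show that Theorem~\ref{thm:main} extends neither to real constants on
infinite words, nor to \MTL.

\parag{\MITL on infinite words.} The idea is to let the environment hide a gap
that recurs every two time units, and to ask the controller to hit it. Let $b$ be
controllable, and let $a$ and $\mathit{Check}$ be environment letters. The plant
has one location, which is accepting, and one clock $x$. It always allows $a$ and
$\mathit{Check}$. It allows $b$ when $x\geq1$, and $b$ resets $x$. Let
$\mu=\neg\F_{\leq1}\mathit{Check}\wedge\X\F_{\leq1}\mathit{Check}$ and
\[
\chi=\F(\X\mu\wedge\X_{>0}\top)\ \wedge\
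\G(\X\mu\Rightarrow\F_{\leq2}\X\mu)\ \wedge\
\G(\mu\Rightarrow\G_{<2}\neg\mu).
\]

\begin{theorem}\label{thm:omega}
On infinite words and for this plant, the \MITL formula $\neg\chi$ is won by a
finite controller with one clock and the constant $\sqrt2$, but by no controller
with rational constants.
\end{theorem}
\begin{proof}
Suppose that $w\models\chi$. Let $i_0$ be given by the first conjunct, and let
$i_1<i_2<\cdots$ be the later positions satisfying $\X\mu$. The other conjuncts
give $w_{i_n}\leq w_{i_0}+2n$ and $w_{i_n+1}\geq w_{i_0+1}+2n$. So none of the
non-empty intervals $(w_{i_0},w_{i_0+1})+2n$ contains a timestamp. Consider the
controller that reads environment letters when its clock is below $\sqrt2$, and
reads any letter and resets the clock when it equals $\sqrt2$. Its consistent
infinite words have a timestamp at every positive multiple of $\sqrt2$. Every tail
of this sequence is dense modulo $2$, so this controller wins.

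By Theorem~\ref{thm:main}, it remains to defeat a controller with integer
constants. Let $k$ count its clocks together with $x$. Let
$Z=[\frac13,\frac23]+\Z$, and call a finite consistent word \emph{clean} if its
reset times and its last timestamp are outside $Z$.

The environment can play either of its letters at any chosen future time $t$. As
long as this move is not allowed, we append a move of $E$, which is earlier than
$t$. The plant lets this happen only finitely often. If the word is clean, the
intervals of $E$ have their endpoints outside the closed set $Z$, so the appended
move can be chosen outside $Z$. Thus we can keep the word clean when $t\notin Z$.

Starting from the empty word, we proceed as follows for $n=1,2,\dots$. First play
$a$ at time $2n$, keeping the word clean. Choose an open interval $J$ with
$[\frac13,\frac23]+2n\subseteq J\subseteq(2n,2n+1)$ such that $J+\Z$ contains no
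reset time. Play $a$ at $2k+3$ distinct times in $J$. There are at most $k$ reset
times afterwards. So there are two consecutive timestamps $y<y'$ in $J$, neither
of which is a reset time or the last timestamp. Each of them carries a single
letter: at most one $b$ occurs in $J$, and its timestamp is a reset time. By
Lemma~\ref{lem:inv}, applied to the part played after time $2n$ was reached and to
a map that is the identity outside $J+\Z$, we may assume that $y=2n+\frac13$ and
$y'=2n+\frac23$. The word is then clean. Let $z_n$ be the timestamp that follows
$y'$. Play $\mathit{Check}$ at time $z_n+1\notin Z$, keeping the word clean.

In the resulting consistent infinite word, $\F_{\leq1}\mathit{Check}$ holds exactly
at the positions that, for some $n$, have timestamp at least $z_n$ and precede the
$n$-th $\mathit{Check}$. So $\mu$ holds exactly at the times $2n+\frac23$, and
$\X\mu$ exactly at the times $2n+\frac13$. The word satisfies $\chi$.\qed
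\end{proof}

\parag{\MTL on finite words.} With punctual constraints, the environment can
single out an event without revealing anything about its place, in contrast with
Lemma~\ref{lem:hot}. We use this to force the controller to implement a
permutation of phases with prescribed cycle lengths.

The only controllable letter is $b$, a \emph{response}. The environment letters
are $a$, a \emph{request}, and $\mathit{Show}$, $\mathit{Decoy}$ and
$\mathit{Echo}$. The plant has no clocks and two locations. The initial location is
the accepting one, and it loops on the last three letters. A request leads to the
other location, where the only transition is a response leading back.

The following formulas say that the next position satisfying $\psi$ is at most $5$
time units away, at an integer and at a non-integer distance respectively:
\[
\Int(\psi)=\bigvee_{c=0}^5(\neg\psi)\U_{[c,c]}\psi,\qquad
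\Off(\psi)=\F_{\leq5}\psi\wedge\neg\Int(\psi).
\]
For $e\in\{1,2\}$, let
$\xi_e=\mathit{Show}\wedge\big(\mathit{Decoy}\U(\mathit{Decoy}\wedge\F_{[e,e]}\mathit{Echo})\big)$.
Let $R_1(\psi)=\X\psi$ and
$R_{l+1}(\psi)=\X\big(\Int(a)\wedge((\neg a)\U(a\wedge R_l(\psi)))\big)$. At a
request, $R_l(\psi)$ says that each of the next $l-1$ requests has the phase of the
preceding response, and that $\psi$ holds at the $l$-th response. For an integer
$q\geq2$, put
\begin{align*}
\mathit{Chain}&=\bigwedge_{e=1,2}\wG\big(\xi_e\wedge\F\xi_e\Rightarrow\Int(\xi_e)\big),\\
\mathit{Clash}&=\wF\big(a\wedge\Int(\xi_1)\wedge\X\Int(\xi_2)\big)\wedge{}\\
&\qquad\wF\big(a\wedge((\Int(\xi_1)\wedge\X\Off(\xi_2))\vee(\Off(\xi_1)\wedge\X\Int(\xi_2)))\big),\\
\mathit{Cycle}_q&=\wF\Big(a\wedge\Int(\xi_1)\wedge\Big(R_q(\Off(\xi_1))\vee\bigvee_{1\leq l<q}R_l(\Int(\xi_1))\Big)\Big),\\
\mathit{Cycle}_\infty&=\wF\big(a\wedge\Int(\xi_1)\wedge((b\Rightarrow\Int(a))\U(b\wedge\Int(\xi_1)))\big).
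\end{align*}
Finally, for $q\in\{2,3,\dots\}\cup\{\infty\}$, let
\[
\phi_q=\wG(a\Rightarrow\X_{<1}b)\wedge
\neg\big(\mathit{Chain}\wedge(\mathit{Clash}\vee\mathit{Cycle}_q)\big).
\]

\begin{proposition}\label{prop:rot}
Let $\alpha=1/q$ if $q$ is finite, and $\alpha=1/\sqrt2$ otherwise. The finite
one-clock controller that responds to each request after exactly $\alpha$ time
units wins $\phi_q$ on finite words.
\end{proposition}
\begin{proof}
The first conjunct holds. Under $\mathit{Chain}$, all positions satisfying $\xi_e$
have the same phase $x_e$. The first half of $\mathit{Clash}$ then gives
$x_2\equiv x_1+\alpha$, which contradicts the second half. For finite $q$,
$\mathit{Cycle}_q$ implies $q\alpha\notin\Z$, or $l\alpha\in\Z$ for some
$1\leq l<q$. Likewise, $\mathit{Cycle}_\infty$ implies $l\alpha\in\Z$ for some
$l\geq1$. All of these are false.\qed
\end{proof}

\begin{proposition}\label{prop:div}
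If a controller with precision $1/m$ wins $\phi_q$ on finite words, then $q$ is
finite and divides $m$.
\end{proposition}
\begin{proof}
Let $\T$ be such a controller, with $k$ clocks. It never resigns on a consistent
word, since a late response could follow. So after each request, $E$ is non-empty
and all its moves have delay less than $1$. We consider \emph{standard words}, made
of finitely many rounds $n=0,1,\dots$ of the following form.
\begin{enumerate}
\item A request at some time $t_n\in[5n,5n+1)$, then any response $(b,s_n)\in E$.
\item A \emph{display} in $[5n+2,5n+3)$. It has one $\mathit{Show}$ at each phase
occurring among $t_0,s_0,\dots,t_n,s_n$, and each $\mathit{Show}$ is followed by
$k+2$ decoys. The time of a decoy is not congruent modulo $1/m$ to $0$, nor to the
time of any other event before $5n+3$.
\item For each decoy of this display, at time $z$ say, two echoes at times
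$z+1+\varepsilon$ and $z+2+2\varepsilon$. Here $\varepsilon=\varepsilon_n>0$ is so
small that, for each decoy, no point of $[z,z+2\varepsilon]$ is congruent modulo
$1/m$ to $0$ or to the time of another event before $5n+3$.
\end{enumerate}
Standard words are consistent and accepted, and no position satisfies $\xi_1$ or
$\xi_2$.

At most $k$ decoys are current at the end of a display. Suppose that we postpone
some of the others by $\varepsilon$ or $2\varepsilon$. No comparison of a clock with
a multiple of $1/m$ changes during the display, and the reset times at its end are
the same. So the word remains consistent, and we can do this in every round
independently. Postponing a decoy by $e\varepsilon$ makes the preceding
$\mathit{Show}$ satisfy $\xi_e$, and has no other effect on $\xi_1$ and $\xi_2$.
Each $\mathit{Show}$ has at least two decoys available.

Given a round $i$, we can thus make $\xi_1$ and $\xi_2$ hold exactly at the letters
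$\mathit{Show}$ of the rounds $n\geq i$ that have the phases of $t_i$ and $s_i$,
respectively. The new word satisfies $\mathit{Chain}$ and $\phi_q$, so it violates
$\mathit{Clash}$ and $\mathit{Cycle}_q$. At a request or response of a round
$n\geq i$, $\Int(\xi_e)$ holds if its phase is the one selected by $\xi_e$, and
$\Off(\xi_e)$ holds otherwise. Therefore every standard word has these properties:
\begin{itemize}
\item[(a)] $t_i\equiv t_j$ if and only if $s_i\equiv s_j$;
\item[(b)] if $l\geq1$ is least such that $s_{i+l-1}\equiv t_i$, and
$t_{n+1}\equiv s_n$ for $i\leq n<i+l-1$, then $l=q$.
\end{itemize}

Take $km+1$ cosets of $\frac1m\Z/\Z$ in $\R/\Z$, and a standard word $w$ that
requests all their elements. By~(a), the phase of the response is an injective
function $f$ of the phase requested. Let $V$ be the union of the cosets of the reset
times of $w$, so that $|V|\leq km$.

Suppose that one of the requested phases $x$ is requested again just after $w$.
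By~(a), all moves of $E$ have phase $f(x)$, so $E$ has a single timestamp. This is
the time of the request or an instant at which a clock equals a constant. Hence
$f(x)$ lies in the coset of $x$ or in $V$. As $f$ is injective, the second case
concerns at most $km$ phases $x$. So $f$ permutes one of our cosets, which has $m$
elements. For $x$ in this coset, extend $w$ by rounds requesting
$x,f(x),f^2(x),\dots$. By~(a) and~(b), the cycle of $x$ has length $q$. Thus $q$ is
finite and divides $m$.\qed
\end{proof}

Together, the two propositions give:

\begin{theorem}\label{thm:mtl}
On finite words and for the plant above, the \MTL formula $\phi_q$, for an integer
$q\geq2$, is won by a controller with precision $1/m$ if and only if $q$ divides
$m$. The formula $\phi_\infty$ is won by a finite one-clock controller with the
constant $1/\sqrt2$, but by no controller with rational constants.
\end{theorem}

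For instance, $\phi_2$ can be implemented with one clock and precision $1/2$, but not
with precision $1/1001$, whatever the number of clocks.

We leave two questions open. First, the controller of Theorem~\ref{thm:omega} would
work with any irrational constant above $1$. We do not know whether an \MITL
specification on infinite words can distinguish between irrational constants when
rational ones are freely available. Second, Theorem~\ref{thm:main} is optimal in
$\delta$, but our bound on the number of clocks is exponential in the formula, and we
have not determined the best dependence.

\appendix
\section{Finitely many locations}\label{app}

We follow the reduction to an untimed game used in~\cite{DM02}. The states of the
game are the pairs of a location of $\Pl$ and a region over the clocks of $\T'$. A
pair of a letter and a box is \emph{enabled} if the box is reached by letting time
elapse and the plant can read the letter in it. In each round, Eve names an enabled
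pair with a controllable letter. She may instead pass, provided that a pair with an
environment letter is enabled. Adam then selects her pair, or an enabled pair with an
environment letter whose box is not later than hers (any such pair if she passed).
Finally, Eve chooses which of the $L$ clocks to reset, and the copies of the clocks of
$\Pl$ are reset as in $\Pl$. These choices determine the next state.

A play yields a sequence of triples (letter, box, resets). It \emph{generates} the
timed words that follow this sequence. A strategy of Eve defines a controller that
never resigns, and whose consistent words are exactly those generated by its plays
and their prefixes. The controller $\T'$ is of this form.

In the infinite-word case, Eve loses a play if it generates a word accepted by $\Pl$
that violates $\phi$. In the finite-word case, she loses if a non-empty prefix does
so. These timed words are recognised by a timed
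automaton~\cite{AFH96,BEG13,BEG14}. Take its product with the automaton that reads
triples, checks their guards and performs their resets. The untimed language of a
timed automaton is regular, or $\omega$-regular for divergent infinite
words~\cite{AD94}. So the winning condition is $\omega$-regular. Eve has a winning
strategy by Proposition~\ref{prop:win}. The winner of an $\omega$-regular game on a
finite graph has a finite-memory winning strategy~\cite{BL69}. Such a strategy defines
a finite winning controller with the clocks and constants of $\T'$.

\end{document}
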